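# A Short Convergence Proof for Greedy and Randomized Block Optimal Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block Optimal Ascent (BOA) seeks a maximizer of a convex quadratic form over a product of $m$ balls by maximizing exactly over one block at a time. The main theorem of Shtern and Ben-Tal states that, with greedy or randomized block selection, its limit points are block-wise optimal and a certain optimality measure has an $O(1/\sqrt N)$ best-iterate bound. We give one short proof of both assertions for both rules, from any feasible starting point, by summing the average improvement available to a block. For the randomized rule ($m\ge2$) the assertions hold almost surely and in expectation, respectively, and the original bound improves by a factor of $\sqrt{m-1}$. A five-block example shows that the limit point assertion, which was also stated for the cyclic rule, is false for that rule.

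## 1 Introduction

This note concerns the maximization of a convex quadratic form over a product of Euclidean balls:

$$\begin{aligned}\max_{x_i\in\mathbb R^{n_i}}\quad & F(x)=\frac12\Big\|\sum_{i=1}^m A_ix_i\Big\|^2\\ \text{s.t.}\quad & \|x_i\|\le 1,\quad i=1,\dots,m.\end{aligned}\tag{PN}$$

Shtern and Ben-Tal [9] describe how (PN) arises in MAX-CUT, unimodular code design and robust filtering. With all blocks but one fixed it becomes a trust region subproblem, which is tractable [10]. Their *Block Optimal Ascent* (BOA) algorithm solves such subproblems repeatedly.

Their main convergence result is [9, Theorem 7.6], for greedy block selection, together with its randomized counterpart [9, Theorem 7.7]. Each asserts that limit points are block-wise optimal, and each bounds a measure formed from projected gradient steps taken throughout the block level sets. The greedy rate is derived from the authors' analysis of proximal gradient methods. The randomized rate is reduced to the greedy one by counting only those steps that happen to select the greedy block. A further lemma shows that a point at which the measure vanishes is block-wise optimal. To apply it to limit points one must still pass to the limit through level sets that move with the iterates, and this step is not written out in [9].

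The greedy rule was studied earlier, as *maximum block improvement*, by Chen et al. [2], who showed by a direct comparison that its cluster points are block-wise optimal. Li et al. [4] proved convergence of the iterates under additional assumptions. Erdogdu et al. [3] considered quadratics on spheres that are linear in each block, and obtained the same sublinear bound on the Riemannian gradient for greedy and uniform selection. For the cyclic rule, Powell [8] showed that exact coordinate minimization of a smooth function can have nonstationary limit points.

Here we base the entire analysis on one continuous function, the average over the blocks of the best available improvement. Its values along the iterates are summable. This gives the limit point assertion at once, and one more chain of inequalities gives the rate. The randomized rule needs no separate proof, and no lemma is needed to get from the measure back to optimality.

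The ingredients are classical. The sum of the best improvements is the Nikaidô–Isoda gap [7] of the game in which every block has payoff $F$. Comparing a step with the average over the blocks is a familiar device in potential games [1] and in coordinate methods [3, 6]. The estimate for a projected step comes from the theory of gradient projection [5] and is also used in [9]. Our contribution is to combine these into a shorter proof of a stronger statement. We also adapt Powell's example to (PN), which shows that the cyclic assertion [9, Theorem 7.3(iii)] does not hold as stated.

**Paper organization.** Section 2 fixes the algorithm and the optimality measure. Section 3 proves the main theorem and deduces an approximation guarantee. Section 4 concerns the cyclic rule, with the example deferred to Appendix A. The main proof uses only Section 2.

## 2 Block-wise Optimal Ascent

Let $C_i$ be the unit ball of $\mathbb R^{n_i}$, let $C=C_1\times\dots\times C_m$, and let $F^*=\max_C F$. We write $(u,x_{-i})$ for the vector $x$ with its $i$th block replaced by $u$. Expanding the square gives

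$$F(u,x_{-i})-F(x)=\nabla_iF(x)^T(u-x_i)+\tfrac12\|A_i(u-x_i)\|^2. \tag{1}$$

The projection $P_i(z)=z/\max\{1,\|z\|\}$ onto $C_i$ satisfies

$$(z-P_i(z))^T(v-P_i(z))\le0\qquad\forall v\in C_i. \tag{2}$$

Indeed, the left side is zero if $\|z\|\le1$, and otherwise it equals $(\|z\|-1)(P_i(z)^Tv-1)$.

**Definition 2.1.** The *block gaps* and the *mean gap* at $x\in C$ are

$$\Delta_i(x)=\max_{u\in C_i}F(u,x_{-i})-F(x),\qquad \Delta(x)=\frac1m\sum_{i=1}^m\Delta_i(x).$$

The point $x$ is *block-wise optimal* if no feasible change of one block increases $F$, that is, if $\Delta(x)=0$.

The gaps are nonnegative. They are continuous because $F$ is uniformly continuous on $C$.

**Algorithm 1** (BOA). Start from any $x^0\in C$. For $k=0,1,\dots$:

1. Choose an index $i_k$ by one of the following rules.
   - *Greedy (GBOA):* $i_k$ maximizes $\Delta_i(x^k)$.
   - *Randomized (RBOA, $m\ge2$):* given the past, $i_k$ is uniform on $\{1,\dots,m\}\setminus\{i_{k-1}\}$. No index is excluded when $k=0$.
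2. Obtain $x^{k+1}$ from $x^k$ by replacing block $i_k$ with a maximizer of $F(\cdot,x^k_{-i_k})$ over $C_{i_k}$.

Ties may be broken by any fixed rule, which may depend on the past.

The measure used in [9] is defined as follows. For $t>0$ let

$$G^i_t(y)=\frac{P_i\big(y_i+t\nabla_iF(y)\big)-y_i}{t},\qquad X_i(x)=\{(u,x_{-i}):u\in C_i,\ F(u,x_{-i})\ge F(x)\},$$

and put

$$\theta_t(x)=\sum_{i=1}^m\ \max_{y\in X_i(x)}\|G^i_t(y)\|.$$

## 3 Convergence of Greedy and Randomized BOA

### 3.1 Limit Points and Rate of Convergence

For GBOA, the expectations and the words "almost surely" below can be omitted.

**Theorem 3.1.** *Let $\{x^k\}$ be generated by GBOA or RBOA from $x^0\in C$, and let $D=F^*-F(x^0)$. Then:*

*(i) Almost surely, every limit point of $\{x^k\}$ is block-wise optimal.*

*(ii) For every $t>0$ and every fixed set $K$ of $N\ge1$ iteration indices,*

$$\mathbb E\Big(\min_{k\in K}\theta_t(x^k)\Big)\le m\sqrt{\frac{D}{tN}}.$$

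*Proof.* Step $k$ increases $F$ by exactly $\Delta_{i_k}(x^k)$. For GBOA this is at least $\Delta(x^k)$, since a maximum is at least a mean. For RBOA its expectation given the past is at least $\Delta(x^k)$, since the excluded block, if any, has just been optimized and has gap zero. The total increase is at most $D$, so

$$\mathbb E\sum_{k=0}^\infty\Delta(x^k)\le D. \tag{3}$$

(i) By (3) the series converges almost surely, and then $\Delta(x^k)\to0$. By continuity, $\Delta$ vanishes at every limit point.

(ii) Let $x\in C$ and $y\in X_i(x)$, and put $g=\nabla_iF(y)$ and $p=P_i(y_i+tg)$. Then

$$t\|G^i_t(y)\|^2=\frac{\|p-y_i\|^2}{t}\ \le\ g^T(p-y_i)\ \le\ F(p,x_{-i})-F(y)\ \le\ \Delta_i(x). \tag{4}$$

The first inequality is (2) with $z=y_i+tg$ and $v=y_i$. The second is (1) at $y$, as $y_{-i}=x_{-i}$. The third holds because $p\in C_i$ and $F(y)\ge F(x)$.

By (4) and the Cauchy–Schwarz inequality, $\theta_t(x)^2\le m^2\Delta(x)/t$. Hence (3) gives

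$$\Big(\mathbb E\min_{k\in K}\theta_t(x^k)\Big)^2\le\mathbb E\min_{k\in K}\theta_t(x^k)^2\le\frac{m^2}{tN}\,\mathbb E\sum_{k\in K}\Delta(x^k)\le\frac{m^2D}{tN}.\qquad\square$$

**Remark 3.1.**

(i) The function $h$ minimized in [9] equals $-F$ on $C$, so $D=h(x^0)-h^*$. For GBOA, Theorem 3.1 is therefore [9, Theorem 7.6] with the same constant. (The difference is misprinted there as $h^*-h(x^0)$.) It covers both the range $k=1,\dots,N$ in that statement and the range $k=0,\dots,N-1$ summed in its proof. For RBOA it implies [9, Theorem 7.7], whose bound is $m\sqrt{(m-1)D/(tN)}$.

(ii) For the greedy rate taken alone, the mechanism is the same as in [9], namely sufficient increase and telescoping. The saving there is that (4) replaces the proximal and subgradient estimates [9, Proposition 6.1(i), Theorem 6.2(i)]. The larger saving comes from summing $\Delta$ itself. This removes [9, Lemma 7.5], the limiting argument for the sets $X_i(x^k)$, and the separate randomized proof. That proof discards the gain from every non-greedy draw, which is the source of its extra factor $\sqrt{m-1}$.

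(iii) No initial cyclic sweep is needed, and block maximizers need not be unique.

### 3.2 Quality of the Limit Points

In [9, Corollary 7.4] a $1/m$ approximation is obtained for starting points with $A_ix_i^0=0$ for all $i$. For the two rules above, Theorem 3.1 makes this restriction unnecessary. The multiplier bound used below is the classical trust region optimality condition [10], which also appears in [9, Appendix C]. We include its proof.

**Corollary 3.2.** *Every block-wise optimal point $x$ is stationary and satisfies $F(x)\ge F^*/m$. Consequently, from any $x^0\in C$, GBOA and (almost surely) RBOA satisfy $\lim_kF(x^k)\ge F^*/m$.*

*Proof.* Fix $i$, and let $g=\nabla_iF(x)$ and $\mu_i=\|g\|$. By (1),

$$g^Td+\tfrac12\|A_id\|^2\le0\qquad\text{whenever }x_i+d\in C_i.$$

In particular $x_i$ maximizes $g^Tu$ over $C_i$, which is stationarity. Thus $g=\mu_ix_i$ and $g^Tx_i=\mu_i$, and $\|x_i\|=1$ unless $\mu_i=0$.

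If $\|x_i+d\|=1$, it follows that $g^Td=-\mu_i\|d\|^2/2$, and so $\|A_id\|^2\le\mu_i\|d\|^2$. The scalar multiples of such chords $d$ are dense in $\mathbb R^{n_i}$, whence $\mu_i\ge\|A_i\|^2$. Therefore

$$2F(x)=\sum_i\nabla_iF(x)^Tx_i\ge\sum_i\|A_i\|^2\ge\frac1m\Big(\sum_i\|A_i\|\Big)^2\ge\frac{2F^*}{m}.$$

The last assertion follows from Theorem 3.1(i), since $C$ is compact and $F(x^k)$ is nondecreasing. $\square$

## 4 Cyclic BOA

The cyclic variant (CBOA) updates blocks $1,\dots,m$ in order, and $x^k$ now denotes the point reached after $k$ sweeps. It is asserted in [9, Theorem 7.3(iii)] that, if all $A_i\ne0$, its limit points are stationary and block-wise optimal. The argument there reduces to the last block by shifting the start of the sweep. Such a shift can change the limit points, and the assertion itself fails.

**Proposition 4.1.** *There is an instance of (PN) with $m=5$ and all $A_i\neq0$ for which the CBOA sequence started at $x^0=0$ has exactly two limit points, neither of them stationary or block-wise optimal. This holds however ties are broken.*

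*Proof.* See Appendix A. $\square$

The example does not affect the monotonicity of CBOA or its one-sweep guarantee [9, Theorem 7.1].

**Conclusions.** The convergence theorem for greedy and randomized BOA rests on one property: each step gains at least the mean gap, in conditional expectation. The cyclic rule lacks this property, and its limit points can fail to be stationary even for (PN).

## A Proof of Proposition 4.1

We reproduce the oscillation of Powell's example [8] on three circles. Two further scalar blocks make the objective homogeneous and steer the first sweep. Let $a=3/5$, $c=4/5$ and

$$w(r)=r\Big(\frac{c}{\sqrt{1-r^2}}-1\Big),\qquad 0\le r<1.$$

Then $w\le0$ on $[0,a]$, and $w$ increases strictly from $0$ to $\infty$ on $[a,1)$. Let $\psi:[0,\infty)\to[a,1)$ be the continuous inverse of this branch.

**Lemma A.1.** *There is a sequence $r_1,r_2,\dots$ in $(a,1)$, converging to $a$, with $r_\ell-r_{\ell+1}=w(r_{\ell+2})$ for all $\ell\ge1$.*

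*Proof.* Fix $r_1\in(a,1)$ and regard $r_2\in I_1=[a,r_1]$ as a parameter. Set $r_{\ell+2}=\psi(r_\ell-r_{\ell+1})$ as long as the argument is nonnegative. We construct nested compact intervals $I_\ell$ such that:

- $r_1,\dots,r_{\ell+1}$ are defined and continuous on $I_\ell$, with $r_\ell\ge r_{\ell+1}$ and $r_\ell>a$;
- $r_{\ell+1}=r_\ell$ at one endpoint, called the first, and $r_{\ell+1}=a$ at the other.

The interval $I_1$ qualifies. Given $I_\ell$, the function $\delta=r_{\ell+1}-r_{\ell+2}$ is defined and continuous on it. At the first endpoint $r_{\ell+2}=a$, so $\delta>0$. Wherever $r_{\ell+1}=a$, and in particular at the other endpoint, we have $r_{\ell+2}=\psi(r_\ell-a)>a$, so $\delta<0$.

Let $I_{\ell+1}$ extend from the first endpoint to the nearest zero of $\delta$. On this interval $\delta\ge0$, and hence $r_{\ell+1}>a$. At its two endpoints, $r_{\ell+2}=a$ and $r_{\ell+2}=r_{\ell+1}$ respectively. This completes the induction.

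A parameter in $\bigcap_\ell I_\ell$ gives a nonincreasing sequence in $(a,1)$ that satisfies the recurrence. Its limit is a zero of $w$ in $[a,1)$, and so equals $a$. $\square$

**The instance.** The five blocks, in order, are $s$, $(p_1,q_1)$, $(p_2,q_2)$, $(p_3,q_3)$, $s'$, where $s$ and $s'$ are scalars. Put

$$\beta_1=-w(r_1),\qquad \beta_2=r_1+w(r_2),\qquad M=1+|\beta_1|+|\beta_2|,$$

and define

$$H(x)=p_1p_2+p_2p_3+p_3p_1+\sum_{j=1}^3\big(\tfrac12p_j^2+c\,s\,q_j\big)+(s-s')(\beta_1p_1+\beta_2p_2)+Mss'.$$

For large $L>0$ the quadratic form $F(x)=H(x)+\frac L2\|x\|^2$ is positive definite. It therefore equals $\frac12\|Ax\|^2$ for a nonsingular matrix $A$, whose column blocks define an instance of (PN). By strict convexity every block maximizer has unit norm. Each update thus maximizes $H$ over the unit sphere of its block.

**One planar update.** When $s=1$, updating a planar block maximizes $bp+\frac12p^2+cq$ on the unit circle, where $b$ depends on the other blocks. If $b\ne0$, a maximizer has $q\ge0$ and $bp\ge0$, and $\rho=|p|$ maximizes

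$$|b|\rho+\tfrac12\rho^2+c\sqrt{1-\rho^2}.$$

The derivative of this function is $|b|-w(\rho)$. Hence, for $r\in(a,1)$ and $\sigma=\pm1$,

$$b=\sigma w(r)\quad\Longrightarrow\quad\text{the unique maximizer is }\big(\sigma r,\sqrt{1-r^2}\big). \tag{5}$$

**The trajectory.** The first update gives $s=\pm1$. Since $F$ is even, we may assume $s=1$. All later maximizers will be unique.

While $s=1$, the coefficient of $s'$ in $H$ is positive. While $s'=1$ and all $q_j\ge0$, the coefficient of $s$ is positive. Thus $s$ stays at $1$, and $s'$ becomes $1$ at the end of the first sweep and stays there.

We claim that the $\ell$th planar update has $b=(-1)^\ell w(r_\ell)$, so that by (5) it sets $p=(-1)^\ell r_\ell$. For $\ell=1$ we have $b=\beta_1=-w(r_1)$. For $\ell=2$ we have $b=-r_1+\beta_2=w(r_2)$. For $\ell\ge3$ the $\beta$ terms do not contribute, because they do not involve $p_3$ and they vanish once $s'=s$. So $b$ is the sum of the two most recent values of $p$, and by induction

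$$b=(-1)^\ell(r_{\ell-2}-r_{\ell-1})=(-1)^\ell w(r_\ell).$$

After $k\ge1$ sweeps, therefore,

$$(p_1,p_2,p_3)=(-1)^k(r_{3k-2},\,-r_{3k-1},\,r_{3k}).$$

The sequence has exactly two limit points, given by

$$s=s'=1,\qquad q_1=q_2=q_3=c,\qquad (p_1,p_2,p_3)=\sigma(a,-a,a),\quad\sigma=\pm1.$$

At either point, changing the sign of $p_2$ increases $F$ by $4a^2$, so the point is not block-wise optimal. The gradient of $F$ in the block $(p_2,q_2)=(-\sigma a,c)$ is $(\sigma a,c)+L(-\sigma a,c)$. This is not a multiple of $(-\sigma a,c)$, so the point is not stationary. $\square$

## References

[1] B. Awerbuch, Y. Azar, A. Epstein, V. S. Mirrokni, and A. Skopalik, *Fast convergence to nearly optimal solutions in potential games*, in Proceedings of the 9th ACM Conference on Electronic Commerce, 2008, pp. 264–273.

[2] B. Chen, S. He, Z. Li, and S. Zhang, *Maximum block improvement and polynomial optimization*, SIAM J. Optim., 22 (2012), pp. 87–107.

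[3] M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo, and N. D. Vanli, *Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs*, arXiv:1807.04428.

[4] Z. Li, A. Uschmajew, and S. Zhang, *On convergence of the maximum block improvement method*, SIAM J. Optim., 25 (2015), pp. 210–233.

[5] E. S. Levitin and B. T. Polyak, *Constrained minimization methods*, U.S.S.R. Comput. Math. Math. Phys., 6 (1966), pp. 1–50.

[6] Y. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22 (2012), pp. 341–362.

[7] H. Nikaidô and K. Isoda, *Note on non-cooperative convex games*, Pacific J. Math., 5 (1955), pp. 807–815.

[8] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Programming, 4 (1973), pp. 193–201.

[9] S. Shtern and A. Ben-Tal, *Algorithms for solving nonconvex block constrained quadratic problems*, manuscript, Technion. All statement numbers and comments above refer to this manuscript; later versions have not been compared.

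[10] D. C. Sorensen, *Newton's method with a model trust region modification*, SIAM J. Numer. Anal., 19 (1982), pp. 409–426.
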